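\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Xo}{X^{\circ}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Distributed Compressed Sensing with Feedback\\ for Every Convex Prior and Every Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed compressed sensing, each column of a data matrix belongs to a different sensor, which takes Gaussian measurements of that column only. If the sampling rates are fixed in advance, even rank-one matrices cannot be compressed substantially without an incoherence assumption. We show that this obstruction disappears when the decoder may ask individual sensors for more samples. We give one protocol which, for every convex regularizer and every signal, needs at most $4+\eps$ times as many measurements as dense Gaussian sampling, plus a logarithmic number per sensor. It knows neither the complexity of the signal nor how that complexity is shared among the sensors, and it is stable under noise and model error. The factor four is optimal among protocols that use the convex decoder as a black box. A variant with a larger factor has constant overhead per sensor. As an application, any $n_1\times n_2$ matrix of rank $r$ with $k$ nonzero rows is stably recovered by second-order cone programming from $\mathcal O(k\log(en_1/k)+kr+n_2r)$ distributed measurements.
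\end{abstract}

\section{Introduction}

Consider $n_2$ sensors whose observations form the columns of an $n_1\times n_2$ matrix $X$, and a convex function $f$ that promotes the structure we expect in $X$. If each Gaussian measurement could involve the whole matrix, minimizing $f$ would recover $X$ from about $\delta_0$ measurements, where $\delta_0$ is the squared Gaussian width of the descent cone of $f$ at $X$ \cite{CRPW,ALMT}. A sensor, however, sees only its own column.

Golbabaee and Vandergheynst \cite{GV} called the resulting scheme \emph{distributed independent sampling}. On random low-rank and joint-sparse matrices they found it to perform much like dense sampling, and they left its analysis open. For general matrices the two schemes are far apart, because the information may sit in a few sensors that are not known beforehand. This raises three questions:
\begin{itemize}
\item Can a network find out, while it is sampling, how many measurements each sensor should take?
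\item What does this cost compared with dense sampling, for an arbitrary prior and an arbitrary signal?
\item Can it be done by a tractable procedure that tolerates noise and signals that fit the prior only approximately?
\end{itemize}

We answer them using a very weak form of feedback. The fusion center may tell a sensor to send its next block of measurements. It has no influence on the sensing vectors, and the sensors never communicate with each other. Our protocol keeps the number of measurements of each sensor proportional to the \emph{square of the error accumulated so far} on its column. For every $f$ and every $X$, with high probability it recovers $X$ from a total of
\begin{equation}\label{eq:main}
M\le (4+\eps)\,\delta_0+\mathcal O_\eps(n_2\log n_2)
\end{equation}
measurements. No protocol that accesses $f$ only through the decoder can replace $4$ by a smaller constant. A second version achieves $M=\mathcal O(\delta_0+n_2)$. Every bound on $\delta_0$ derived for dense Gaussian sampling thus becomes a bound for a sensor network.

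\subsection{Application to Low-Rank and Joint-Sparse Data}

Bound \eqref{eq:main} applies to the three programs of \cite{GV}, which combine the nuclear norm with the $\ell_2/\ell_1$ norm. With the nuclear norm alone, our second version recovers any matrix of rank $r$ from $\mathcal O(r(n_1+n_2))$ column-wise measurements, whatever its coherence and condition number. For matrices that also have only $k$ nonzero rows, the aim of \cite{GV} was tractable and stable recovery from
\begin{equation}\label{eq:GV}
\mathcal O\big(k\log(en_1/k)+kr+n_2r\big)
\end{equation}
measurements. With feedback we reach this number using distributed measurements only.

\subsection{Paper Organization}

Section \ref{sec:prior} reviews earlier work. The protocol is described in Section \ref{sec:protocol}. Its guarantees and the lower bound are stated in Section \ref{sec:theory} and proved in Section \ref{sec:proofs}.

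\subsection{Notations}

We write $H_j$ for the $j$th column of a matrix $H$, $\|\cdot\|$ for the Euclidean norm of a vector, and
\[
|H|=(\|H_1\|,\dots,\|H_{n_2}\|)
\]
for the vector of column norms. The Frobenius norm is $\|H\|_F$, and $\|H\|_{2,1}$ is the sum of the norms of the rows. A matrix is $k$-joint-sparse if at most $k$ rows are nonzero. The matrix $G\in\R^{n_1\times n_2}$ is standard Gaussian, and $w(S)=\E\sup_{H\in S}\langle G,H\rangle$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

We use Gaussian concentration freely: an $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$, in a given direction, with probability at most $e^{-t^2/2L^2}$. A standard Gaussian $h\in\R^s$ also satisfies
\begin{equation}\label{eq:chi}
\sqrt s-1/\sqrt s\le\E\|h\|\le\sqrt s,\qquad \Prob(\|h\|\le a\sqrt s)\le(a\sqrt e)^s .
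\end{equation}

\section{Dense and Distributed Compressed Sensing}\label{sec:prior}

\subsubsection{Convex Recovery from Dense Measurements}

Let $f:\R^{n_1\times n_2}\to\R\cup\{+\infty\}$ be closed and convex. Our benchmark is the following quantity.

\begin{definition}\label{def:delta}
For $\Xo$ with $f(\Xo)<\infty$, let $K=\{H: f(\Xo+H)\le f(\Xo)\}$, and let $\mathcal D$ be the closed cone generated by $K$. With $\mathcal B$ the Frobenius unit ball, set
\[
\delta_0=w(\mathcal D\cap\mathcal B)^2,\qquad \delta_\rho=\rho^{-2}\,w(K\cap\rho\mathcal B)^2\quad(\rho>0).
\]
\end{definition}

The number $\delta_0$ is within one of the statistical dimension of $\mathcal D$. It is the sharp threshold for exact recovery of $\Xo$ by minimizing $f$ under dense Gaussian sampling \cite{ALMT}. The number $\delta_\rho\le\delta_0$ is what Gordon's escape theorem \cite{Gordon88} requires, to leading order, for an error of at most $\rho$. For the nuclear norm and rank $r$, one has $\delta_0\le3r(n_1+n_2)$ \cite{CRPW}.

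\subsubsection{Simultaneous Structures}

It is proved in \cite{GV} that \eqref{eq:GV} dense measurements give a restricted isometry on low-rank and joint-sparse matrices. The recovery theorem stated there does not hold, however. Its proof bounds the sum of the nuclear norms of the row blocks of a matrix by the nuclear norm of that matrix, which fails already in rank one. Oymak \emph{et al.} \cite{OJFEH} showed that, for square matrices, combinations of the two norms can need order $rn_1$ measurements. We use none of the results of \cite{GV}. Bahmani and Romberg \cite{BR} come within a logarithmic factor of \eqref{eq:GV} with nested measurements, each of which mixes all the columns.

\subsubsection{Distributed Sampling at Fixed Rates}

Duarte \emph{et al.} \cite{DCS} bound the rates at which ensembles of sparse signals are identifiable. Restricted isometries for block diagonal matrices \cite{EYRW} and guarantees for parallel acquisition \cite{CA} involve coherence parameters and logarithmic factors. Guarantees for column-wise sensing of low-rank matrices \cite{SLJR,NV} assume that the matrix is spread over its columns. Gaussian min-max comparisons for several independent blocks appear in \cite{DL,ABGVH}, and an asymptotic matrix version in \cite{GMH}. In all these works the block sizes are fixed before the data are seen.

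Some assumption is then unavoidable. Let $X$ vanish outside column $j$, and let that column be Gaussian on its first $k$ entries and zero elsewhere. If sensor $j$ takes fewer than $k$ linear measurements, every decoder fails almost surely. So a possibly randomized scheme without feedback that recovers each rank-one, $k$-joint-sparse matrix with probability at least $1/2$ must have
\begin{equation}\label{eq:nofeedback}
\E M\ge kn_2/2 .
\end{equation}
For $k=n_1$ this is half of the entries, while dense sampling needs $\mathcal O(n_1+n_2)$ measurements.

\subsubsection{Sequential and Adaptive Sampling}

Held-out measurements are used to estimate the error of a single sensor, and to decide when to stop, in \cite{Ward,MSW}. Adaptive sampling of columns removes one of the two incoherence assumptions of matrix completion \cite{KS}, by an argument specific to low rank. In source coding, feedback allows Slepian--Wolf compression without knowledge of the source law \cite{Draper}. We know of no earlier counterpart for general convex priors.

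Our analysis borrows two further ideas. The pair of Gaussian processes in Lemma \ref{lem:gordon} is a variant of the pair in \cite{DL,ABGVH}. The potential argument and the nested sets in the lower bound follow the pattern of online covering and load balancing with convex objectives \cite{Azar,Caragiannis}.

\section{Distributed Sampling with Feedback}\label{sec:protocol}

Each sensor has its own stream of independent standard Gaussian sensing vectors, known to the fusion center. The stream of sensor $j$ is cut into blocks $B_{j,l}\in\R^{s_l\times n_1}$, $l=1,2,\dots$, which produce
\[
y_{j,l}=B_{j,l}X_j+z_{j,l},\qquad \|z_{j,l}\|\le\eta_j\sqrt{s_l},\qquad \sum_j\eta_j^2\le\eta^2 .
\]
The numbers $\eta_j$ are deterministic, and only $\eta$ is known. The noise $z_{j,l}$ may be any measurable function of $B_{j,l}$. This covers quantization and, by conditioning, bounded noise independent of the sensing vectors. Let $A_j^l$ and $y_j^l$ stack the first $l$ blocks, and let $m_l=s_1+\dots+s_l$.

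A sensor at \emph{level} $\ell_j\ge0$ has sent $\ell_j+1$ blocks. The first $\ell_j$ are used for decoding, and the last is its \emph{test block}. The total number of measurements taken is $M=\sum_jm_{\ell_j+1}$. Put $\res_j(Z)=\|A_j^{\ell_j}Z_j-y_j^{\ell_j}\|/\sqrt{m_{\ell_j}}$, with $\res_j=0$ at level zero. The \emph{decoder} returns
\begin{equation}\label{eq:decoder}
\widehat X\in\argmin_Z\ f(Z)\qquad\text{subject to}\quad\sum_j\res_j(Z)^2\le9\eta^2 .
\end{equation}
We assume that the minimum is attained whenever the program is feasible. A minimizer is selected by an arbitrary fixed measurable rule from the data in \eqref{eq:decoder}. If the program is infeasible we set $\widehat X=0$.

The protocol runs in a virtual time $t\ge0$. The levels, and hence $\widehat X(t)$, are piecewise constant. The test residual of sensor $j$ is
\[
R_j(t)=\big(B_{j,\ell_j+1}\widehat X_j(t)-y_{j,\ell_j+1}\big)/\sqrt{s_{\ell_j+1}} .
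\]
Let $t_0$ be the time at which sensor $j$ reached its present level, and let $b$ be a positive integer. We consider two rules, each of which gives the sensor a clock.
\begin{itemize}
\item \emph{Rule A.} Take $s_l=b(2l-1)$, so that $m_l=bl^2$. The clock is $\int_{t_0}^t\|R_j\|$, and it rings on reaching $1$.
\item \emph{Rule B.} Take $s_l=b\theta_l^2$ with $\theta_l=40^{\,l-1}$. The clock is $\|\int_{t_0}^tR_j\|$, and it rings on reaching $\theta_{\ell_j+1}$.
\end{itemize}

\medskip\noindent\textbf{Protocol} (with target accuracy $\rho\ge0$). Start at $t=0$ with all sensors at level zero.
\begin{enumerate}
\item Solve \eqref{eq:decoder}. If $\rho=0$ and all test residuals vanish, stop and output $\widehat X$.
\item Advance $t$ until a clock rings or $\rho t=\sqrt{M/b}$.
\item If some clocks ring, \emph{promote} those sensors: raise their levels by one, request their next blocks, and return to step 1. Otherwise stop and output $\frac1t\int_0^t\widehat X$.
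\end{enumerate}
\medskip

Step 2 requires only a linear or quadratic equation for each sensor. The protocol therefore amounts to at most $M/b$ calls to the decoder.

The idea behind Rule A is as follows. Without noise there is a vector $\nu$, of norm about $\sqrt{\delta_0}$, such that the decoding error $H$ satisfies roughly $\langle\mu,|H|\rangle\le\langle\nu,|H|\rangle$, where $\mu_j^2$ is the number of measurements of sensor $j$. The vector $\nu$ depends on $X$ and is unknown. But if $\mu$ grows in the direction $|H|$, integration gives $\frac12\|\mu\|^2\le\langle\nu,\mu\rangle$, and so $\|\mu\|^2\le4\|\nu\|^2$. A proof must account for the fact that $\mu$ depends on the sensing vectors, and that $|H|$ is seen only through test blocks that are consulted many times.

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Measurement and Error Bounds}

Fix $f$, the signal $X$, and any $\Xo$ with $f(\Xo)<\infty$ and $\|X-\Xo\|_F\le\eta$. One may always take $\Xo=X$. The set $K$ and the number $\delta_\rho$ refer to $\Xo$, and none of the three is known to the protocol. Let $0<p<1$, and let $C_0$ be a sufficiently large absolute constant.

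\begin{theorem}\label{thm:A}
Let $0<\eps\le c$ and $\eta\le\eps\rho$. Run the protocol with Rule A and $b=\lceil C_0\eps^{-2}\log(2n_2/p)\rceil$. With probability at least $1-p$ it stops, its output is within $(1+3\eps)\rho$ of $X$ in the Frobenius norm, and
\[
M\le(4+C\eps)\,\delta_\rho+C\eps^{-4}\,n_2\log(2n_2/p).
\]
\end{theorem}

\begin{theorem}\label{thm:B}
Let $\eta\le c\rho$. Run the protocol with Rule B and $b=\lceil C_0\log(2/p)\rceil$. With probability at least $1-p$ it stops, its output is within $5\rho$ of $X$ in the Frobenius norm, and
\[
M\le C\big(\delta_\rho+n_2\log(2/p)\big).
\]
\end{theorem}

The case $\rho=\eta=0$ is exact recovery. A term of order $n_2$ is needed in general, since every sensor must be heard at least once.

The guarantees are for each fixed signal, and this too is necessary. If one realization of the streams had to work for all rank-one, $k$-joint-sparse matrices, then on the input $X=0$ every sensor would have to send $k$ measurements. Otherwise a nonzero $k$-sparse column would produce the same data.

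\subsection{Optimality of the Factor Four}

An \emph{instance} consists of $f$, $X$, and a rule that selects a minimizer of $f$ subject to noiseless measurements. A \emph{black-box protocol} is any randomized procedure that requests measurements from the streams in any adaptive order, and sees the sensing vectors and their outcomes. It accesses $f$ only by calling the decoder on initial segments of the streams received so far. Its output may be any function of what it has seen. Our protocol is of this kind.

\begin{theorem}\label{thm:lower}
For every $0<\eps\le c$ there is $n_2$ such that the following holds for all sufficiently large $d$ and all $n_1$ sufficiently large in terms of $d$. If a black-box protocol outputs $X$ with probability at least $1-\eps$ on every instance with $\delta_0\le d$, then on one such instance
\[
\E M\ge(4-C\eps)\,d .
\]
\end{theorem}

Since $d$ is arbitrarily large compared with $n_2$, this matches Theorem \ref{thm:A}. The proof uses the extremal sequence of Hardy's inequality, whose constant is $4$. The hard instances have many minimizers, and the theorem does not cover protocols that exploit a description of $f$.

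\subsection{Low-Rank and Joint-Sparse Matrices}

\begin{corollary}\label{cor:LRJS}
Suppose that $X$ is within $\eta$, in the Frobenius norm, of a $k$-joint-sparse matrix of rank at most $r$. There is a distributed protocol with feedback that is given $r$, $\eta$ and $p$, and with probability at least $1-p$ recovers $X$ within $C\eta$ from
\[
M\le C\big(k\log(en_1/k)+kr+n_2r+n_2\log(2/p)\big)
\]
Gaussian measurements. It computes one singular value decomposition and solves at most $M$ second-order cone programs.
\end{corollary}

This should be compared with \eqref{eq:nofeedback}. The protocol uses both distributed schemes of \cite{GV}. A short round of \emph{uniform} sampling, in which all sensors share one matrix, finds the row space. Independent sampling under Rule B does the rest.

\section{Proofs}\label{sec:proofs}

\subsection{Common Steps for Theorems \ref{thm:A} and \ref{thm:B}}\label{sec:common}

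We study the run of the protocol with both stopping rules removed. It is defined until the promotion times accumulate, or forever if they do not. The actual run is an initial segment of it. Put
\[
E(t)=\widehat X(t)-X,\qquad H(t)=\widehat X(t)-\Xo,\qquad \varphi_{j,l}(x)=\|B_{j,l}x\|/\sqrt{s_l}.
\]

\begin{lemma}\label{lem:feasible}
With probability at least $1-p/4$, the matrix $\Xo$ is feasible in \eqref{eq:decoder} for all level vectors. On this event, at all times,
\begin{equation}\label{eq:tube}
H(t)\in K,\qquad \sum_j\|A_j^{\ell_j}H_j(t)\|\le6\eta\sqrt{M(t)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $D=X-\Xo$ and $\xi_j=\sup_l\varphi_{j,l}(D_j)^2/\|D_j\|^2$, with $\xi_j=0$ if $D_j=0$. Under both rules $s_l\ge bl$, so $\E(\xi_j-2)_+\le\sum_lCe^{-cbl}\le p/2$. By Markov's inequality, $\sum_j\xi_j\|D_j\|^2\le4\eta^2$ with probability at least $1-p/4$. Since $\res_j(\Xo)\le\sqrt{\xi_j}\|D_j\|+\eta_j$, the matrix $\Xo$ is then feasible, and $f(\widehat X)\le f(\Xo)$. Finally, $\|A_j^{\ell_j}H_j\|\le\sqrt{m_{\ell_j}}(\res_j(\widehat X)+\res_j(\Xo))$, and the Cauchy--Schwarz inequality gives \eqref{eq:tube}.
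\end{proof}

\subsubsection{Blind Runs}
For a pair $(j,l)$, the \emph{blind run} is the run in which the clock of sensor $j$ is switched off once that sensor reaches level $l-1$. It never reads block $l$ of sensor $j$, so it is independent of $B_{j,l}$. A test block affects the run only when its clock rings. Hence the true run coincides with the blind run until sensor $j$ is promoted to level $l$.

\subsubsection{Termination}
Call a time $T$ of the run \emph{admissible} if the protocol has not stopped before $T$. Write $N=\sqrt{M(T)/b}$. Every admissible time satisfies
\begin{equation}\label{eq:time}
\rho T\le N,
\end{equation}
with equality at the stopping time if $\rho>0$. We shall bound $M(T)$ uniformly over admissible $T$. Only finitely many promotions then occur at admissible times, so the protocol stops if $\rho>0$.

If $\rho=0$ it also stops, because a nonzero constant test residual eventually makes a clock ring. From then on the run without stopping rules has constant levels and constant $E$. Inequality \eqref{eq:testA} or \eqref{eq:sumB} below, with $\eta=0$, shows that $\int_0^tE$ stays bounded as $t\to\infty$. Thus $E=0$, and the output is exact.

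\subsection{Proof of Theorem \ref{thm:A}}

The first lemma says that the levels track the accumulated errors. The second is an inequality that holds for all level vectors at once.

\begin{lemma}\label{lem:test}
With probability at least $1-p/4$, for all $j$ and all times $t$ of the run,
\begin{equation}\label{eq:testA}
\int_0^t\|E_j\|\le(1+\eps)\big(\ell_j(t)+1+\eta_jt\big),\qquad
\ell_j(t)\le(1+\eps)\int_0^t\|E_j\|+2\eta_jt .
\end{equation}
\end{lemma}

\begin{proof}
Fix $(j,l)$ and condition on its blind run. Suppose that sensor $j$ reaches level $l-1$, at time $t_0$; otherwise there is nothing to prove for this pair. Along the blind run let
\[
v(t)=\int_{t_0}^t\|E_j\|,\qquad \Phi(t)=\int_{t_0}^t\varphi_{j,l}(E_j).
\]
The value that the clock would show differs from $\Phi(t)$ by at most $\eta_j(t-t_0)$. Let $\tau$ be a time determined by the blind run, with $v(\tau)<\infty$. Then $\Phi(\tau)$ is a $v(\tau)/\sqrt{s_l}$-Lipschitz function of $B_{j,l}$, and by \eqref{eq:chi} its mean is within $v(\tau)/s_l$ of $v(\tau)$. Therefore
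\begin{equation}\label{eq:onetest}
|\Phi(\tau)-v(\tau)|\le\eps\,v(\tau)/2
\end{equation}
except with probability $2e^{-\eps^2s_l/32}$. We require \eqref{eq:onetest} at just two times.

Let $\tau^+$ be the first time, if there is one, at which $v(t)=(1+\eps)(1+\eta_j(t-t_0))$. Since $(1-\eps/2)(1+\eps)>1$, the clock would exceed $1$ at $\tau^+$. So in the true run
\[
v(t)\le(1+\eps)\big(1+\eta_j(t-t_0)\big)
\]
as long as the sensor stays at level $l-1$.

Let $\tau^-$ be the supremum of the times at which $(1+\eps)v(t)+2\eta_j(t-t_0)<1$. If this is the end of the blind run, values at $\tau^-$ are understood as limits. Up to $\tau^-$ the clock is at most $(1+\eps/2)v(\tau^-)+\eta_j(\tau^--t_0)<1$. So a promotion to level $l$ at time $t$ implies
\[
(1+\eps)v(t)+2\eta_j(t-t_0)\ge1 .
\]
Summing the last two displays over the levels gives \eqref{eq:testA}. The failure probability is at most $4n_2\sum_le^{-\eps^2bl/32}\le p/4$.
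\end{proof}

\begin{lemma}\label{lem:gordon}
There are deterministic $\nu\in\R_+^{n_2}$ and $\beta\ge0$ with
\begin{equation}\label{eq:nu}
\|\nu\|+\beta\le(1+\eps)\sqrt{\delta_\rho}+C\sqrt{bn_2}
\end{equation}
such that, with probability at least $1-p/4$, for all $H\in K$ and all level vectors $\ell$,
\begin{equation}\label{eq:gordon}
(1-\eps)\sqrt b\,\langle\ell,|H|\rangle\le\sum_j\|A_j^{\ell_j}H_j\|+\langle\nu,|H|\rangle+\beta\rho .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Choice of $\beta$.} Let $\sigma_K\ge0$ be the support function of $K$, and let $Q_\beta=\{W:\sigma_K(W)\le\beta\rho\}$, a closed convex set. We claim that some $\beta\ge0$ satisfies
\begin{equation}\label{eq:beta}
\beta+\E\dist(G,Q_\beta)\le(1+\eps)\sqrt{\delta_\rho}+C/\eps .
\end{equation}
If $\rho=0$, take $\beta=0$. Then $Q_0$ is the polar cone of $\mathcal D$, and the left side equals $\sqrt{\delta_0}$. If $\rho>0$, convex duality gives
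\[
\rho^{-1}\sigma_{K\cap\rho\mathcal B}(G)=\min_W\big\{\sigma_K(W)/\rho+\|G-W\|_F\big\}.
\]
This quantity is at most $\sqrt{\delta_\rho}+2$ with probability at least $1/2$. On that event, rounding $\sigma_K(W)/\rho$ up gives an integer $\beta$ with $\beta+\dist(G,Q_\beta)\le\sqrt{\delta_\rho}+3$. There are at most $\sqrt{\delta_\rho}+4$ possible integers, so a fixed one satisfies this inequality with probability at least $1/(2\sqrt{\delta_\rho}+8)$. The distance is $1$-Lipschitz, so for this $\beta$ the left side of \eqref{eq:beta} is at most $\sqrt{\delta_\rho}+3+(2\log(2\sqrt{\delta_\rho}+8))^{1/2}$. This proves the claim.

\emph{Choice of $\nu$.} Let $\Gamma$ be $G$ minus its projection onto $Q_\beta$. It is a $1$-Lipschitz function of $G$, and
\[
\langle G,H\rangle\le\langle|\Gamma|,|H|\rangle+\beta\rho\qquad(H\in K).
\]
Put $t_*=\sqrt{2\log(12n_2/p)}$ and $\nu_j=\E\|\Gamma_j\|+2t_*$. By Jensen's inequality $\|\nu\|\le\E\|\Gamma\|_F+2t_*\sqrt{n_2}$, which together with \eqref{eq:beta} gives \eqref{eq:nu}.

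\emph{Comparison.} Gordon's inequality \cite{Gordon85} states the following. Let $U_{i,u}$ and $V_{i,u}$ be finite centered Gaussian families with $\E U_{i,u}U_{i',u'}\ge\E V_{i,u}V_{i',u'}$, and with equality whenever $i=i'$. Then for all numbers $\lambda_i$,
\[
\Prob\big(\max_uU_{i,u}\ge\lambda_i\ \text{for all } i\big)\ge\Prob\big(\max_uV_{i,u}\ge\lambda_i\ \text{for all } i\big).
\]
We include the level vector in the index $i$. Fix a maximal level $L$. Let $i=(H,\ell)$, and let $u=(u_j)$ with each $u_j$ in the unit ball of $\R^{m_L}$. Let $\bar u_j$ be $u_j$ with all but its first $m_{\ell_j}$ coordinates set to zero. With independent standard Gaussian $\gamma_j\in\R$ and $h_j\in\R^{m_L}$, define
\[
U_{i,u}=\sum_j\big(\langle\bar u_j,A_j^LH_j\rangle+\gamma_j\|H_j\|\big),\qquad
V_{i,u}=\sum_j\big(\langle\bar u_j,h_j\rangle\|H_j\|-\langle G_j,H_j\rangle\big).
\]
The difference of the covariances is
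\[
\sum_j\big(1-\langle\bar u_j,\bar u_j'\rangle\big)\big(\|H_j\|\|H_j'\|-\langle H_j,H_j'\rangle\big)\ge0,
\]
and it vanishes when $H=H'$. Choose
\[
\lambda_i=\sum_j\big((1-\eps)\sqrt b\,\ell_j-\nu_j+t_*\big)\|H_j\|-\beta\rho .
\]
The event for $V$ occurs if, for all $j$ and $l$, the first $m_l$ coordinates of $h_j$ have norm at least $(1-\eps)\sqrt b\,l$ and $\|\Gamma_j\|\le\nu_j-t_*$. This fails with probability at most $n_2\sum_{l\ge1}e^{-\eps^2bl^2/8}+p/12\le p/6$.

The bound does not depend on the finite index sets or on $L$. By continuity and monotone limits, the event for $U$ therefore holds over all $H\in K$, all $\ell$ and the full unit balls with probability at least $1-p/6$. Now $\max_uU_{i,u}=\sum_j(\|A_j^{\ell_j}H_j\|+\gamma_j\|H_j\|)$, and $\max_j\gamma_j\le t_*$ except with probability $p/12$. This gives \eqref{eq:gordon}.
\end{proof}

We now prove the theorem on the intersection of the events of Lemmas \ref{lem:feasible}--\ref{lem:gordon}. Let $T$ be admissible. Under Rule A we have $N=\|\ell(T)+\mathbf 1\|$, and \eqref{eq:time} gives $\eta T\le\eps N$. If $N\le\sqrt{n_2}/\eps$, then $M(T)\le bn_2/\eps^2$, as required. Assume therefore that $\sqrt{n_2}<\eps N$.

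Put $a(t)=\int_0^t|H|$ and $\zeta_j=2(\eta_j+\|X_j-\Xo_j\|)$, so that $\|\zeta\|T\le4\eps N$. For $t\le T$, inequalities \eqref{eq:testA} imply
\begin{equation}\label{eq:track}
\frac{a_j(t)}{1+\eps}-1-\zeta_jT\ \le\ \ell_j(t)\ \le\ (1+\eps)a_j(t)+\zeta_jT .
\end{equation}
Let $S=\|a(T)\|$. The right inequality gives $N\le(1+\eps)S+5\eps N$, so $S\ge(1-6\eps)N$.

Apply \eqref{eq:gordon} to $H(t)$ and $\ell(t)$, and insert \eqref{eq:tube} and the left inequality of \eqref{eq:track}. Then integrate over $[0,T]$. Since $\int_0^T\langle a,|H|\rangle=S^2/2$, we obtain
\[
(1-\eps)\sqrt b\left(\frac{S^2}{2(1+\eps)}-5\eps NS\right)\le6\eps\sqrt b\,N^2+\|\nu\|S+\beta N .
\]
Dividing by $S$ and using $S\ge(1-6\eps)N$ yields
\[
\left(\tfrac12-C\eps\right)\sqrt{M(T)}\le(1+C\eps)(\|\nu\|+\beta).
\]
By \eqref{eq:nu}, $M(T)\le(4+C\eps)\delta_\rho+Cbn_2/\eps$. This is the claimed bound, and by Section \ref{sec:common} the protocol stops.

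If $\rho>0$, the stopping time satisfies $N/T=\rho$. By \eqref{eq:testA}, the error of the output is at most
\[
\frac1T\Big\|\int_0^T|E|\Big\|\le(1+\eps)(\rho+\eta)\le(1+3\eps)\rho .
\]
This completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:B}}

With blocks of constant size we cannot afford a union bound over the sensors. We argue instead with the single matrix $x(t)=\int_0^tE$. Once a block is used for decoding, its measurements of $x_j$ are almost frozen. Two consecutive blocks therefore report very different norms for the same vector $x_j$. We show that the total disagreement is limited by the Gaussian width.

\subsubsection{The Test Blocks}
Fix $(j,l)$, and let $t_0$ be the time at which sensor $j$ reaches level $l-1$ in the blind run. Write $\Delta(t)=x_j(t)-x_j(t_0)$ along that run. For $i\ge1$, let $\tau_i$ be the first time at which $\|\Delta(t)\|=2^i(\theta_l+\eta_j(t-t_0))$. Call $i$ \emph{safe} if
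\[
\varphi_{j,l}(x_j(t_0))\le2^i\|x_j(t_0)\|\quad\text{and, if $\tau_i$ exists,}\quad\varphi_{j,l}(\Delta(\tau_i))>2^{-i}\|\Delta(\tau_i)\| .
\]
Let $\kappa_{j,l}=2^i$ for the least safe $i$, and let $\kappa_{j,l}=2$ if the level is never reached. Independence, concentration and \eqref{eq:chi} give $\Prob(\kappa_{j,l}>2^i)\le2e^{-is_l/6}$. If $i$ is safe, the clock would exceed $\theta_l$ at $\tau_i$. So in the true run, while the sensor stays at level $l-1$,
\begin{equation}\label{eq:testB}
\|\Delta(t)\|\le\kappa_{j,l}\big(\theta_l+\eta_j(t-t_0)\big),\qquad\varphi_{j,l}(x_j(t_0))\le\kappa_{j,l}\|x_j(t_0)\| .
\end{equation}

Define $\omega_j=\sum_l\kappa_{j,l}\theta_l\mathbf 1\{\kappa_{j,l}>2\}$ and $\zeta_j=(2+\omega_j)\eta_j$. By Minkowski's inequality, $(\E\omega_j^2)^{1/2}\le C\sum_l\theta_le^{-b\theta_l^2/12}$, so $\E\omega_j^2\le p/8$. Apply Markov's inequality to $\sum_j\omega_j^2$ and to $\sum_j\omega_j^2\eta_j^2$. With probability at least $1-p/4$,
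\begin{equation}\label{eq:omega}
\|\omega\|^2\le n_2,\qquad\|\zeta\|\le3\eta .
\end{equation}
Summing \eqref{eq:testB} over the levels shows that, until sensor $j$ is promoted to level $l$,
\begin{equation}\label{eq:sumB}
\|x_j(t)\|\le3\theta_l+\omega_j+\zeta_jt .
\end{equation}

Assume \eqref{eq:omega} and the event of Lemma \ref{lem:feasible}, and let $T$ be admissible. Then $n_2\le\sum_j\theta_{\ell_j+1}^2\le N^2\le2\sum_j\theta_{\ell_j+1}^2$. Let $c_0\le1/3$ denote the constant in the hypothesis $\eta\le c_0\rho$, so that $\eta T\le c_0N$. By \eqref{eq:sumB},
\begin{equation}\label{eq:xnorm}
\|x(T)\|_F\le4N+3\eta T\le5N .
\end{equation}
At the stopping time this is the error bound $5\rho$. It remains to bound $N$.

\subsubsection{Consecutive Blocks Disagree}
Call sensor $j$ \emph{regular} if its level $l=\ell_j(T)$ satisfies $l\ge2$ and $\omega_j\le\theta_{l-1}$. Let $N_0^2$ be the sum of $\theta_{\ell_j}^2$ over the regular sensors. Every other sensor has $\theta_{\ell_j+1}\le C\max(1,\omega_j)$, so
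\[
N^2\le C(N_0^2+n_2).
\]
If $N_0^2\le n_2$ we are done. Otherwise $N\le C_1N_0$ for an absolute constant $C_1$, which we now assume.

Let $j$ be regular, at level $l$. Let $t_i$ be the time at which it reached level $i$, and let $w_i=x_j(t_i)$. Regularity forces $\kappa_{j,l-1}=\kappa_{j,l}=2$. By \eqref{eq:sumB}, both $\|w_{l-1}\|$ and $\|w_{l-2}\|$ are at most $4\theta_{l-1}+\zeta_jT$. The clock rang at $t_i$, so $\varphi_{j,i}(w_i-w_{i-1})$ is within $\eta_jT$ of $\theta_i$. With \eqref{eq:testB} this gives
\[
\varphi_{j,l}(w_l)\ge\theta_l-8\theta_{l-1}-3\zeta_jT,\qquad
\varphi_{j,l-1}(w_{l-1})\le9\theta_{l-1}+3\zeta_jT .
\]
For $i\in\{l-1,l\}$, block $i$ is used for decoding throughout $[t_i,T]$, and $m_l\le Cs_i$. Hence
\[
\varphi_{j,i}\big(x_j(T)-w_i\big)\le C\int_0^T\res_j(\widehat X)+\eta_jT .
\]
By the constraint in \eqref{eq:decoder}, the right sides form a vector, indexed by $j$, of norm at most $C\eta T$.

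For $\alpha\in\{0,2,3,\dots\}^{n_2}$ define
\[
Z_\alpha(x)=\sum_{j:\alpha_j\ge2}\theta_{\alpha_j}\big(\varphi_{j,\alpha_j}(x_j)-\varphi_{j,\alpha_j-1}(x_j)\big),\qquad N_\alpha^2=\sum_{j:\alpha_j\ge2}\theta_{\alpha_j}^2 .
\]
Take $\alpha_j=\ell_j(T)$ for regular sensors and $\alpha_j=0$ for the others, so that $N_\alpha=N_0$. Since $\theta_l-17\theta_{l-1}\ge\theta_l/2$, the preceding estimates and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:Zlower}
Z_\alpha(x(T))\ge N_0^2/2-CN_0\eta T\ge N_0^2/4,
\end{equation}
provided that $c_0$ is small enough.

\subsubsection{The Disagreement Is Bounded by the Width}
We use two facts, both of which can be found in \cite{LMPV}. Here $\|\cdot\|_{\psi_2}$ is the subgaussian norm.
\begin{itemize}
\item For a standard Gaussian matrix $B$, the process $Y(x)=\|Bx\|-\E\|Bx\|$ satisfies $\|Y(x)-Y(x')\|_{\psi_2}\le C\|x-x'\|$.
\item (Talagrand's comparison theorem.) Let $Y$ be a process on a set $S\ni0$ of radius at most $R$, with $Y(0)=0$ and $\|Y(x)-Y(x')\|_{\psi_2}\le\|x-x'\|_F$. Then $\sup_SY\le C(w(S)+uR)$ with probability at least $1-2e^{-u^2}$.
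\end{itemize}
For a deterministic $\alpha$, let $R=5C_1N_\alpha$ and
\[
S_\alpha=\big\{x=t(H+\Xo-X):\ H\in K,\ t\ge0,\ \rho t\le R,\ \|x\|_F\le R\big\}.
\]
In this set $\|t(\Xo-X)\|_F\le R$ and $\|tH\|_F\le2R$. As $K$ is convex and contains $0$, it follows that $w(S_\alpha)\le2R\sqrt{\delta_\rho}+R$.

The process $\sqrt b\,Z_\alpha$ is a sum of the independent terms $\|B_{j,\alpha_j}x_j\|-40\|B_{j,\alpha_j-1}x_j\|$. By \eqref{eq:chi} its mean is at most $C\sqrt{n_2}\,R$ on $S_\alpha$. By the first fact its centered increments have subgaussian norm at most $C\|x-x'\|_F$. Apply the second fact with
\[
u^2=\sum_j(\alpha_j+1)+\log(8/p)\le N_\alpha^2+n_2+b .
\]
The failure probabilities sum over all $\alpha$ to at most $p/4$. Outside this event, for every $\alpha$,
\begin{equation}\label{eq:Zupper}
\sqrt b\,\sup_{S_\alpha}Z_\alpha\le CN_\alpha\big(\sqrt{\delta_\rho}+N_\alpha+\sqrt{n_2}+\sqrt b\big),
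\end{equation}
where $C$ does not depend on $b$.

For the $\alpha$ in \eqref{eq:Zlower} we have $x(T)\in S_\alpha$, by the convexity of $K$, \eqref{eq:time} and \eqref{eq:xnorm}. Compare \eqref{eq:Zlower} with \eqref{eq:Zupper}. Since $b$ is large, the term $CN_0^2$ can be absorbed, and $bN_0^2\le C(\delta_\rho+n_2+b)$. Thus $M(T)=bN^2\le C(\delta_\rho+bn_2)$. Section \ref{sec:common} completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}

\subsubsection{A Random Instance}
Write $J=n_2$, and choose $J$ so that $L_J=\sum_{i\le J}1/i\ge6/\eps$. Define $\lambda>0$ by $\lambda^2L_J=(1-\eps)d$. Put
\[
\alpha_i=\lambda/\sqrt i,\qquad w_i=\alpha_1+\dots+\alpha_i,\qquad m^*=\lceil w_J^2\rceil .
\]
Then $\|\alpha\|^2=(1-\eps)d$ and $m^*\le5Jd$. Since $w_i\ge2\lambda(\sqrt i-1)$,
\begin{equation}\label{eq:hardy}
\sum_{i\le J}(w_i/i)^2\ge4\lambda^2(L_J-6)\ge4(1-\eps)^2d .
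\end{equation}

Draw independently a standard Gaussian matrix $X$, uniform unit vectors $v_1,\dots,v_J\in\R^{n_1}$, and a uniform permutation $\pi$ of the sensors. Let $\mathcal C$ be the convex cone of matrices with columns $a_jv_j+Z_j$, where
\[
a\in\R_+^J,\qquad\sqrt{n_1}\sum_j\|Z_j\|\le\sum_i\alpha_ia_{\pi(i)} .
\]
Every such matrix $H$ satisfies
\[
\|H\|_F\ge\|a\|\Big(1-\frac{\|\alpha\|}{\sqrt{n_1}}\Big),\qquad
\langle G,H\rangle\le\|a\|\Big(\big({\textstyle\sum_j}\langle G_j,v_j\rangle^2\big)^{1/2}+\|\alpha\|\max_j\frac{\|G_j\|}{\sqrt{n_1}}\Big).
\]
In particular $\mathcal C$ is closed for large $n_1$. Let $f$ be the distance to $X+\mathcal C$, so that $K=\mathcal C$. As $n_1\to\infty$ we get $\sqrt{\delta_0}\le\sqrt J+\|\alpha\|+o(1)$. Hence $\delta_0\le d$ when $d$ and then $n_1$ are large.

\subsubsection{The Decoder}
In this proof $m_j$ denotes a number of measurements of sensor $j$. Let $T_i=\{\pi(1),\dots,\pi(i)\}$, and say that $(m_j)$ \emph{passes stage $i$} if
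\[
\sum_{j\in T_i}\sqrt{m_j}\ge(1-\eps)w_i .
\]
Let $P_j^m$ be the projection onto the span of the first $m$ sensing vectors of sensor $j$. When called on segments of lengths $(m_j)$, the \emph{ideal decoder} returns $X$ if all stages are passed. Otherwise it takes the largest stage $i$ that is not passed and returns $X+H$, where $H_j=v_j-P_j^{m_j}v_j$ for $j\in T_i$ and $H_j=0$ for $j\notin T_i$. This answer agrees with the measurements. The decoder of our instance gives the same answer if $H\in\mathcal C$, and returns $X$ otherwise. It thus always returns a minimizer.

Let $\mathcal E$ be the event that $\sqrt{n_1}\|P_j^mv_j\|\le\sqrt m+\eps\lambda/J$ for all $j$ and all $m\le m^*$. As $n_1\to\infty$, the left side converges in law to the norm of a standard Gaussian vector in $\R^m$. So
\[
\Prob(\mathcal E^c)\le Jm^*e^{-\eps^2\lambda^2/2J^2}+o(1)\le\eps/J^2
\]
for large $d$ and $n_1$. If stage $i$ is not passed, then $m_j<m^*$ on $T_i$, and on $\mathcal E$
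\[
\sqrt{n_1}\sum_{j\in T_i}\|P_j^{m_j}v_j\|\le(1-\eps)w_i+\eps\lambda\le w_i .
\]
Thus $H\in\mathcal C$, with $a$ the indicator of $T_i$. The two decoders therefore agree on $\mathcal E$.

\subsubsection{Counting Measurements}
Run the protocol with the ideal decoder. Let $\mathcal F_i$ be the event that the measurements acquired eventually pass all of the stages $i,\dots,J$.

Until $\mathcal F_1$ occurs, sensor $j=\pi(1)$ has sent fewer than $m^*$ measurements, and column $j$ of every answer has the form $X_j+v_j-P_j^mv_j$. The run then depends on $(X_j,v_j)$ only through $X_j+v_j$ and $P_j^{m^*}v_j$. Given these two vectors and all the other randomness, the law of $X_j$ has no atoms when $n_1\ge m^*+2$. So outside $\mathcal F_1$ the output is almost surely wrong. It follows that
\[
\Prob(\mathcal F_i)\ge\Prob(\mathcal F_1)\ge1-\eps-\Prob(\mathcal E^c)\ge1-2\eps .
\]

On $\mathcal F_i$, let $(m_j^{(i)})$ be the numbers of measurements acquired at the first moment when stages $i,\dots,J$ are all passed. Before that moment every call fails one of these stages, so its answer depends on $\pi$ only through $T_i,\dots,T_J$. Given these sets and all the randomness other than $\pi$, the event $\mathcal F_i$ and the numbers $m_j^{(i)}$ are determined, while $\pi(i)$ is uniform on $T_i$.

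Let $Y_i=\min(m^{(i)}_{\pi(i)},m^*)$ on $\mathcal F_i$, and $Y_i=0$ otherwise. Stage $i$ is still passed after truncation at $m^*$, so the Cauchy--Schwarz inequality gives
\[
\E Y_i\ge\Prob(\mathcal F_i)\,(1-\eps)^2(w_i/i)^2 .
\]
On $\mathcal E$ the actual run has $M\ge\sum_iY_i$. By \eqref{eq:hardy},
\[
\E M\ge4(1-2\eps)(1-\eps)^4d-Jm^*\,\Prob(\mathcal E^c)\ge(4-C\eps)\,d .
\]
This is an average over instances with $\delta_0\le d$, so it holds for one of them. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:LRJS}}

Let $X'$ be a $k$-joint-sparse matrix of rank at most $r\le n_2$ with $\|X-X'\|_F\le\eta$. The first step is the randomized range finder of \cite{HMT}, applied to the rows. All sensors use one common Gaussian block of $s=\lceil C(r+\log(2/p))\rceil$ rows. After division by $\sqrt s$, the fusion center holds $Y=\Psi X+W$, where $\Psi$ has independent $\mathcal N(0,1/s)$ entries and $\|W\|_F\le\eta$.

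With probability at least $1-p/2$, we have $\|\Psi(X-X')\|_F\le2\eta$, and $\|\Psi x\|\ge\|x\|/2$ on the column space of $X'$. Then $\|Y-\Psi X'\|_F\le3\eta$. Let $V$ contain the $r$ leading right singular vectors of $Y$, and let $P=VV^T$. Since $\Psi X'$ has rank at most $r$, we obtain in turn
\[
\|Y(I-P)\|_F\le3\eta,\qquad\|\Psi X'(I-P)\|_F\le6\eta,\qquad\|X'(I-P)\|_F\le12\eta .
\]
So $\Xo=X'P$ is $k$-joint-sparse and within $13\eta$ of $X$.

Define $f(Z)=\|Z\|_{2,1}$ if $Z=ZP$, and $f(Z)=+\infty$ otherwise. Every $H\in\mathcal D$ satisfies $H=HP$ and $\|H\|_{2,1}\le2\sqrt k\|H\|_F$. Separating the $k$ largest rows of $GV$ from the others shows that, for $H\in\mathcal D\cap\mathcal B$,
\[
\langle G,H\rangle=\langle GV,HV\rangle\le3\max_{|\mathcal T|=k}\|(GV)_{\mathcal T}\|_F ,
\]
where $\mathcal T$ runs over sets of rows. As $GV$ is an $n_1\times r$ standard Gaussian matrix, $\delta_\rho\le\delta_0\le Ck(r+\log(en_1/k))$.

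Now apply Theorem \ref{thm:B} to fresh independent streams, with $13\eta$ in place of $\eta$, with $\rho=13\eta/c_0$, and with $p/2$ in place of $p$. For this $f$, program \eqref{eq:decoder} is a second-order cone program. Adding the $sn_2$ measurements of the first step gives the result. \hfill$\square$

\section{Conclusion}

When the decoder may ask for more samples, sensors that measure only their own columns come within a factor of four of dense Gaussian sampling, up to a logarithmic overhead per sensor. This holds for every convex prior and every signal, and the factor is optimal for black-box protocols. A variant with constant overhead per sensor gives tractable and stable recovery of low-rank and joint-sparse matrices at the rate \eqref{eq:GV}, with no incoherence assumption.

Two questions remain open. We do not know whether one protocol can have both the factor four and constant overhead per sensor. Nor do we know whether an efficient protocol that is given a description of $f$ can bring the factor down to one.

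\end{document}
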